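# Identifiability horizons for partially observed multitype branching processes recorded in abundance classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annual plants with an unobserved seed bank are modelled by a multitype branching process started from one plant, without immigration. Plants are fertile or sterile. A fertile plant sheds at most $r$ viable seeds, which germinate within $h$ years, and the joint distribution of their fates is arbitrary. We study the number of years after which, in the worst case, a longer survey identifies nothing more. For exact counts, $2h$ years suffice. For presence/absence data, and for counts truncated at any fixed value, we construct examples showing that the required length lies at level at least $h-26$ of the Ackermann hierarchy when $h\ge 28$. Level $h+3$ is always enough. For every other scale made of finitely many intervals, and $h$ above an absolute constant, no computable function of $r$ bounds the required length, and identifiability of a single parameter is undecidable.

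*AMS subject classifications.* Primary 60J80, 62M09; secondary 62P12, 03D35.

*Keywords.* Identifiability, incomplete data, multitype branching processes, seed bank, abundance classes.

## 1. Introduction

A survey of an annual species records standing plants, while much of the population lies in the soil as seeds. The demography of these seeds must be inferred from the dependence between successive years. Visiting more populations reduces sampling error, but it cannot separate two models that give the same distribution to the years observed. One therefore needs to know how long a survey has to last.

Larédo, David and Garnier (2009) settled this question for a five-type model of feral oilseed rape with Poisson offspring and immigration. In their Theorem 4.2, the set of identifiable parameters grows until generation 3 and then stops growing. This saturation is what justifies a short survey. It was obtained for one parametric life cycle and for exact counts. Large surveys, however, often keep only an abundance class or the presence of the species (Borgy et al., 2015; Pluntz et al., 2018). We study how far saturation extends when the seed bank has more structure and the counts are recorded on such a scale.

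For finite hidden Markov models the answer is classical (Blackwell and Koopmans, 1957; Paz, 1971). Two models with $m$ and $m'$ states that agree on $m+m'-1$ observations agree for ever. The usual identifiability questions for these models are decidable in polynomial space (Zubia and Jansen, 2026). These results do not cover a branching process, whose hidden state is unbounded. For partially observed branching processes, identifiability has been proved in particular parametric families observed through exact counts (Larédo et al., 2009; Baldassarri, Mandjes and Wang, 2026). We know of no earlier lower bound on the survey length for such processes recorded in classes.

We consider life cycles with bounded dormancy, a bounded number of seeds and an otherwise arbitrary offspring distribution. Within this class we treat all scales made of finitely many intervals, and they fall into two groups.

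The first group consists of presence/absence and the truncated counts $\min(R,C)$. For these, the worst-case length grows like the Ackermann function, and we determine its level up to an additive constant. For instance, there is a one-parameter model with dormancy at most 31 years and at most 96 seeds per plant whose parameter is identified by 62 years of exact counts. Presence/absence also identifies it, but the number of years required is at least a tower of 65536 twos.

The second group contains all other scales, for example $\{0\},\{1,2\},\{3,4,\dots\}$. For these, no computable bound exists.

The closest mathematical work is in automata theory. Benedikt, Duff, Sharad and Worrell (2017) proved that zeroness of polynomial automata is Ackermann-complete. We borrow their idea of checking a computation through a product of guards. The decreasing potential used in our counter system follows Schnoebelen (2010). Our upper bound adapts the method of ideal chains (Benedikt et al., 2017; Clemente, 2026) and of controlled bad sequences (Figueira et al., 2011).

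A polynomial automaton may use signed coefficients and a separate rule for each register and each letter. Here there is a single rule, which is a probability generating function and is the same every year. The new steps are the simulation of counters by this one rule, at the cost of one year of dormancy per Ackermann level, and the observation that grouping two counts into one class produces exact counters.

Section 2 describes the model and a construction common to both examples (Lemma 2.1). Truncated counts are studied in Section 3 (Theorems 3.1 and 3.2), and the other scales in Section 4 (Theorem 4.1). Section 5 discusses the scope of the results. The longer proofs are collected in the Appendix.

## 2. Model and preliminary results

### 2.1. Life cycle

Each plant lives for one year. A *sterile* plant dies without reproducing, like a rosette that never matures. A *fertile* plant of year $t$ sheds seeds, of which $\xi_j$ become fertile plants and $\eta_j$ become sterile plants in year $t+j$, for $1\le j\le h$. Seeds that never germinate are ignored. Classifying seeds by fate and remaining waiting time gives a multitype branching process in which the hidden types do not multiply. We write $R_t$ for the total number of plants in year $t$.

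### 2.2. Notations and assumptions

**Assumption 1.** Fertile plants reproduce independently, with a common generating function
$$Q(u,s)=\mathbb E\prod_{j=1}^h u_j^{\xi_j}s_j^{\eta_j}$$
of total degree at most $r$. The set of these polynomials is denoted by $\mathcal Q(h,r)$.

**Assumption 2.** The population descends from one fertile plant of year 0. There is no immigration.

A *scale* is a partition of $\mathbb N=\{0,1,\dots\}$ into finitely many intervals, at least two. We write $\rho(y)$ for the class of $y$, and $[C,\infty)$ for the top class, so that $C\ge1$. The scale is a *truncation* if all its bounded classes are singletons, and it is *grouped* otherwise. Presence/absence is the truncation with $C=1$.

The *$n$-year record* is $(\rho(R_1),\dots,\rho(R_n))$. The *horizon* $N_\rho(h,r)$ is the least $n$ with the following property: two elements of $\mathcal Q(h,r)$ that give the same distribution to the $n$-year record do so for records of every length. Beyond this number of years, no submodel of $\mathcal Q(h,r)$ gains an identifiable parameter.

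Writing $A^{(y)}$ for the $y$th iterate of $A$, the Ackermann hierarchy is defined on positive integers by
$$A_1(y)=2y,\qquad A_{k+1}(y)=A_k^{(y)}(1).$$
Each $A_k$ is increasing and satisfies $A_k(y)\ge2y$. We have $A_2(y)=2^y$ and $A_4(3)=65536$, and $A_5(3)$ is a tower of 65536 twos.

### 2.3. Preliminary results

Let $J\subset\{1,2,\dots\}$ be a finite set of census years. Let $\zeta_t$ be an indeterminate for $t\in J$, and put $\zeta_t=1$ otherwise. Denote by $U_t$ the generating function of the yearly counts formed by one fertile plant of year $t$ and its descendants. Thus $U_t=1$ for $t>\max J$.

For a polynomial $f$ in the variables $(u_j,s_j)_{j\ge1}$, let $f[t]$ be its value at $u_j=U_{t+j}$, $s_j=\zeta_{t+j}$. Let $f(\mathbf 1)$ be its value when all variables equal 1. The shift $S$ adds one to every index, so that $(S^if)[t]=f[t+i]$. The branching property gives
$$U_t=\zeta_t\,Q[t]\quad(t\ge1),\qquad G:=\mathbb E\prod_{t\in J}\zeta_t^{R_t}=Q[0].\tag{2.1}$$

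The next statement serves as a benchmark. Its proof uses standard arguments on polynomial systems (see Sontag, 1979).

**Proposition 2.1.** *Under Assumptions 1 and 2, $N_\rho(h,r)$ is finite for every scale. When the counts are recorded exactly, the horizon is at most $2h$.*

The proof is in Appendix A.1.

For a scale with top class $[C,\infty)$, we read (2.1) in the algebra
$$\mathcal R_J=\mathbb R[\zeta_t:t\in J]\big/\big(\zeta_t^{C+1}-\zeta_t^C:t\in J\big).$$
The monomials with exponents at most $C$ form a basis. The coordinates of $G$ in this basis give the distribution of $(\min(R_t,C))_{t\in J}$. Put $z_j=s_j^C$ and $Z_t=\zeta_t^C$. In $\mathcal R_J$,
$$Z_t^2=Z_t,\qquad Z_t\zeta_t=Z_t.\tag{2.2}$$
A factor $z_j$ in a monomial of $Q$ represents a batch of $C$ sterile seeds, enough to send the record to the top class $j$ years later.

We use these batches to make one offspring distribution act as $d$ different ones. Time is cut into blocks of $B$ years, and the $p$th year of a block is given its own rule $P_p$. For a real polynomial $f$, write $f=f^+-f^-$, where $f^+$ collects the monomials with positive coefficients.

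Let $d\ge1$, $d+2\le B\le h$ and $0<\delta\le1/2$. Suppose we are given:

- polynomials $P_1,\dots,P_d$ with nonnegative coefficients, such that $\sum_pP_p(\mathbf 1)\le1/2$ and $P_p$ involves only indices in $(p,p+h]$;
- a nonzero polynomial $D$, involving only indices in $[1,h]$ and divisible by $z_1\cdots z_d(1-z_B)$.

Then $D^+(\mathbf 1)=D^-(\mathbf 1)>0$. Set
$$K_p=\prod_{p<j\le d}z_j\prod_{B<j<B+p}z_j,\qquad \kappa=\frac{\delta}{D^+(\mathbf 1)},\qquad w=1-\delta-\sum_pP_p(\mathbf 1),$$
and, for $\theta\in[0,1]$,
$$Q_\theta=\sum_{p=1}^dS^{-p}(K_pP_p)+w\,z_1\cdots z_d+\kappa\big(\theta D^++(1-\theta)D^-\big).\tag{2.3}$$
This is a probability generating function with dormancy at most $h$, and $Q_\theta=Q_0+\theta\kappa D$.

**Lemma 2.1.** *Under $Q_\theta$, for all $t\ge0$ and $1\le p\le d$, the following holds in $\mathcal R_J$:*
$$(1-Z_{t+d+1})(1-Z_{t+B})\big(U_{t+p}-\zeta_{t+p}(K_pP_p)[t]\big)=0.$$

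The proof is in Appendix A.2.

## 3. Identifiability for truncated counts

### 3.1. A lower bound

**Theorem 3.1.** *Let $C\ge1$, $k\ge2$, $x\ge1$ and $h=k+26$. There is a family $(Q_\theta)_{\theta\in[0,1]}$ in $\mathcal Q(h,3Ch+x)$, affine in $\theta$, such that under Assumptions 1 and 2:*

**(i)** *for every set $J$ of fewer than $A_k(x)$ years, the distribution of $(\min(R_t,C))_{t\in J}$ does not depend on $\theta$;*

**(ii)** *for some finite set $J_0$, the probability that $R_t=0$ for all $t\in J_0$ is a nonconstant affine function of $\theta$.*

The proof is in Appendix A.3.

The years in (i) need not be consecutive, so spreading out the visits does not help. If each population is visited in such a set of years, every estimator satisfies $\sup_\theta\mathbb E_\theta|\hat\theta-\theta|\ge1/2$, whatever the number of independent populations. Yet by (ii), a long enough presence/absence record identifies $\theta$. By Proposition 2.1, so do $2h$ years of exact counts. The example in the Introduction is the case $C=1$, $k=5$, $x=3$.

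**Remark 3.1.** Assumption 2 can be relaxed here. Add an initial seed bank and immigrant seeds, independent of reproduction and with a distribution free of $\theta$. This multiplies $G$ by the expectation of a product of terms $U_t$ and $\zeta_t$ with $t\ge1$. The proof shows that these terms do not depend on $\theta$, both in (i) and in (ii). Hence (i) remains true. Statement (ii) remains true if, with positive probability, no added seed germinates by year $\max J_0$. This covers Poisson immigration.

**Remark 3.2.** The total variation distance between the offspring distributions $Q_0$ and $Q_1$ is $\delta$, which may be taken equal to $1/2$. Alternatively, taking $\delta$ and the constant $\varepsilon$ of the proof small makes the whole family subcritical.

### 3.2. Order of the horizon

The example is optimal up to an additive constant in the level.

**Theorem 3.2.** *Let $\rho$ be the truncation at $C$. Under Assumptions 1 and 2, for $h\ge28$ and $r>3Ch$,*
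$$A_{h-26}(r-3Ch)\;\le\;N_\rho(h,r)\;\le\;A_{h+3}\big(2r+2(C+1)^h+2\big).$$
*The upper bound holds for all $h\ge1$ and $r\ge2$.*

The lower bound follows from Theorem 3.1 applied to the pair $Q_0,Q_1$. The upper bound is proved in Appendix A.4.

## 4. Identifiability for grouped counts

The truncated value of a sum is determined by the truncated values of its terms. This is why truncated records are described by an algebra, and it is the source of the upper bound in Theorem 3.2. Grouped scales lack this property, and the next result shows that no such bound holds for any of them.

**Theorem 4.1.** *There is an absolute constant $h_0$ such that, under Assumptions 1 and 2, the following are equivalent for every scale $\rho$ and every $h\ge h_0$:*

1. *$\rho$ is a truncation;*
2. *the function $r\mapsto N_\rho(h,r)$ is bounded above by a computable function;*
3. *there is an algorithm which decides, given $Q,\tilde Q\in\bigcup_r\mathcal Q(h,r)$ with rational coefficients, whether they give the same distribution to records of every length.*

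The theorem rests on a simulation of two-counter machines. Such a machine has finitely many states, among them an initial state $q_0$ and a halting state, and two counters $c_1,c_2\in\mathbb N$. Every state except the halting one carries one instruction of either kind:

- *increment:* add one to $c_i$ and go to $q'$;
- *test:* if $c_i=0$, go to $q'$; otherwise subtract one from $c_i$ and go to $q''$.

We consider machines that empty both counters before halting, which is no loss of generality. Let $T(x)\in\mathbb N\cup\{\infty\}$ be the number of instructions executed from state $q_0$ with counters $(x,0)$.

**Proposition 4.1.** *Fix a grouped scale and a two-counter machine with $m$ states. There is an integer $r_0$ such that, for every $x\in\mathbb N$, one can compute $Q_0,Q_1\in\mathcal Q(6m+18,r_0+x)$ with rational coefficients and with the following property. For $Q_\theta=(1-\theta)Q_0+\theta Q_1$, under Assumptions 1 and 2, the distribution of the $n$-year record*

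- *does not depend on $\theta$ if $n<(2m+8)(T(x)+1)$;*
- *determines $\theta$ if $n\ge(2m+8)(T(x)+1)$.*

We first deduce Theorem 4.1. Statement 1 implies statement 2 by Theorem 3.2. Statement 2 implies statement 3, because the distribution of a record of given length consists of finitely many rational numbers, which can be computed from (2.1).

For the last implication, we use the existence of a two-counter machine for which the set $\{x:T(x)<\infty\}$ is undecidable (Minsky, 1967, Chapter 14). Let $m$ be its number of states, and put $h_0=6m+18$. If $\rho$ is grouped, the distributions $Q_0,Q_1$ of Proposition 4.1 agree on records of every length exactly when $T(x)=\infty$. Hence statement 3 fails. $\square$

The proof of Proposition 4.1 is in Appendix A.5.

**Remark 4.1.** The same reduction shows that, on a grouped scale, no algorithm decides whether the parameter of an affine family is identifiable. This holds even for families in which the parameter is either globally identifiable or without any effect on the records.

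**Remark 4.2.** The mechanism is the following. Suppose $a$ and $a+1$ lie in the same bounded class, and put $b=C-1-a$. A change from $a$ plants to $a+1$ plants is not recorded when no other plant is present. Nor is it recorded when two or more batches of $b$ plants are added, since both totals then lie in the top class. It is recorded when exactly one batch is added. The scale thus singles out the event that exactly one lineage leaves a batch, and this event serves as an exact decrement.

## 5. Scope of the results

Theorems 3.2 and 4.1 are worst-case statements. They do not affect the result of Larédo et al. (2009), which concerns exact counts in a particular Poisson family. They show that early saturation, which holds throughout $\mathcal Q(h,r)$ for exact counts, holds throughout this class for no scale. A guarantee that a short survey in classes is sufficient must therefore use more about the life cycle than bounds on dormancy and fecundity.

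The offspring distributions in our examples are artificial. They use two kinds of plants and strong dependence between the seeds of one plant. We have not determined the horizon when all plants are fertile, or when seeds behave independently as in the Poisson model. Unlike Theorem 3.1, Proposition 4.1 is proved only without immigration. The constants 26 and $h_0$ have not been optimized.

## Appendix

### A.1. Proof of Proposition 2.1

The probability of a given record is a polynomial in the coefficients of $Q$. Consider the differences between these probabilities under $Q$ and under $\tilde Q$, for all records of all lengths. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. This proves that $N_\rho(h,r)$ is finite.

We next record a fact that is also used in Appendix A.4. Take $J=\{1,\dots,n\}$, and suppose that the exact counts have the same distribution under $Q$ and $\tilde Q$ for $n-1$ years. By time homogeneity, $U_t=\tilde U_t$ for all $t\ge1$. Therefore
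$$G-\tilde G=(Q-\tilde Q)[0],\tag{A.1}$$
where the bracket is computed under $Q$. For truncated counts, the same argument gives (A.1) in $\mathcal R_J$.

Let $V_n\subset\mathbb C^{2h}$ be the Zariski closure of the image of the polynomial map
$$(\zeta_1,\dots,\zeta_n)\mapsto(U_1,\dots,U_h,\zeta_1,\dots,\zeta_h).$$
By (A.1) and induction, the exact counts agree for $n$ years if and only if $Q-\tilde Q$ vanishes on $V_0,\dots,V_n$.

Each $V_n$ is irreducible, and setting $\zeta_{n+1}=1$ shows that $V_n\subset V_{n+1}$. Moreover, $V_{n+1}$ is the closure of the image of $\mathbb C\times V_n$ under the fixed map
$$(\zeta,u,s)\mapsto\big(\zeta Q(u,s),u_1,\dots,u_{h-1},\zeta,s_1,\dots,s_{h-1}\big).$$
So the sequence is constant as soon as two consecutive terms coincide. Each strict inclusion raises the dimension, and hence $V_n=V_{2h}$ for all $n\ge2h$. $\square$

### A.2. Proof of Lemma 2.1

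By (2.1), $U_{t+p}=\zeta_{t+p}Q_\theta[t+p]$. By (2.2), multiplication by $(1-Z_{t+d+1})(1-Z_{t+B})$ removes the contribution of every monomial of $Q_\theta$ divisible by $z_{d+1-p}$ or by $z_{B-p}$.

Since $1\le d+1-p\le d$, this removes the last two terms of (2.3). For the other terms, note that
$$S^{-q}K_q=\prod_{1\le j\le d-q}z_j\prod_{B-q<j<B}z_j .$$
This product contains $z_{d+1-p}$ if $q<p$, and it contains $z_{B-p}$ if $q>p$. Only the term $q=p$ remains, and its value is $(K_pP_p)[t]$. $\square$

### A.3. Proof of Theorem 3.1

**A counter system.** A configuration consists of a stock $v\in\mathbb N$, counters $c_1,\dots,c_k\in\mathbb N$, a pointer $j\in\{1,\dots,k\}$ and a flag $f\in\{0,1\}$. Initially $v=j=f=1$ and all counters are zero. There are six moves. A move is allowed when its guard is nonzero, and its assignments are simultaneous.

| $\sigma$ | Move | Guard $g_\sigma$ | Effect |
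|---|---|---|---|
| 1 | pump | $1$ | $v\leftarrow v+1$, all $c_i\leftarrow0$ |
| 2 | halve | $v(v-1)\prod_{i=2}^k(j-i)$ | $v\leftarrow v-2$, $c_j\leftarrow c_j+1$ |
| 3 | carry | $f\,c_j\,(j-k)$ | $v\leftarrow c_j$, $c_j\leftarrow0$, $c_{j+1}\leftarrow c_{j+1}+1$ |
| 4 | erase | $j-k$ | $c_j\leftarrow0$, $j\leftarrow j+1$ |
| 5 | skip | $j-k$ | $j\leftarrow j+1$, $f\leftarrow0$ |
| 6 | wrap | $\prod_{i=1}^{k-1}(j-i)$ | $j\leftarrow1$, $f\leftarrow1$ |

A *run* is a sequence of allowed moves from the initial configuration. It is *accepting* if it ends with $j=k$ and $c_k\ge x$. Equivalently, the polynomial
$$g_*=\prod_{i=1}^{k-1}(j-i)\prod_{i=0}^{x-1}(c_j-i)$$
is nonzero at its last configuration.

**Lemma A.1.** *An accepting run exists, and every accepting run has at least $A_k(x)-1$ moves.*

*Proof.* Every move preserves the property that $f=1$ implies $c_1=\dots=c_{j-1}=0$. Define
$$\pi_1=\max(1,v+2c_1),\qquad \pi_{i+1}=A_i^{(c_{i+1})}(\pi_i)\quad(1\le i<k).$$
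These quantities are nondecreasing in $v$ and in the counters. They satisfy $\pi_k\ge v$, and $\pi_i\ge A_i(c_i)$ whenever $c_i\ge1$.

After a pump, $\pi_k$ equals the old stock plus one, so it has increased by at most one. Halve, skip and wrap leave $\pi_k$ unchanged, and erase does not increase it.

Before a carry we have $y:=c_j\ge1$ and $c_1=\dots=c_{j-1}=0$. After it, $\pi_j=y$. In terms of the old counters, the new value of $\pi_{j+1}$ is $A_j^{(c_{j+1})}(A_j(y))$. This is at most the old value, because the old $\pi_j$ is at least $A_j(y)$. So a carry does not increase $\pi_k$.

Initially $\pi_k=1$, and acceptance requires $\pi_k\ge A_k(x)$. The bound on the length follows.

For existence, we prove the following by induction on $i$. From a configuration with $j=f=1$, $v=A_i(y)$ and $c_1=\dots=c_i=0$, one can reach a configuration with $j=f=1$ and $c_i=y$, leaving $c_{i+1},\dots,c_k$ unchanged.

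For $i=1$, halve $y$ times. Assume the claim for some $i<k$. Apply it, erase $i-1$ times, carry, skip until $j=k$, and wrap. This changes the stock from $A_i(y')$ to $y'$, adds one to $c_{i+1}$, and restores $c_1=\dots=c_i=0$ and $j=f=1$. Starting from $v=A_{i+1}(y)=A_i^{(y)}(1)$, this can be done $y$ times, which proves the claim for $i+1$.

Finally, pump until $v=A_k(x)$, apply the claim with $i=k$, and skip until $j=k$. $\square$

Encode a configuration by the vector
$$X=(1,-1,j,f,v,c_j,c_{j+1},\dots,c_k,c_1,\dots,c_{j-1})\in\mathbb Z^{k+5},$$
and let $X^0$ be the initial vector. Moves 4 to 6 rotate the list of counters by one place, and constants are added through the first two coordinates. Hence move $\sigma$ acts as $X\mapsto M^\sigma X$, where $M^\sigma$ has nonnegative entries and row sums at most 3, and $M^\sigma_{pq}=0$ for $q>p+1$. Using the first coordinate, we write $g_1,\dots,g_6,g_*$ as homogeneous polynomials in $X$.

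**The offspring distribution.** Put $d=k+7$ and $B=d+9$, so that $h=2B-d+1$. The positions in a block have the following roles:

- positions $1,\dots,d-2$ hold $X$;
- positions $d-1$ and $d$ hold, by their difference, the product of the guards met so far;
- positions $d+1$ and $B$ are those used in Lemma 2.1;
- the seven positions between them select a move, through $b_\sigma=z_{d+2+\sigma}$ for $0\le\sigma\le6$, where $\sigma=0$ starts a run.

Let $\gamma=1/(28d)$ and $\Xi=(u_p-\gamma)_{1\le p\le d-2}$. Define
$$H=z_1\cdots z_d\,(1-z_{d+1})(1-z_B)\sum_{\sigma=0}^6b_\sigma\prod_{\sigma'\ne\sigma}(1-b_{\sigma'}),\qquad Y=H\,(u_{d-1}-u_d),$$
$$E=b_0\,z_{B+1}\cdots z_{B+d}+\sum_{\sigma=1}^6b_\sigma\,S^B\big(Yg_\sigma(\Xi)\big),\qquad D=Yg_*(\Xi).$$
For $\varepsilon>0$, set $P_{d-1}=\varepsilon E^+$, $P_d=\varepsilon E^-$ and, for $p\le d-2$,
$$P_p=b_0(\gamma+\varepsilon X^0_p)+\sum_{\sigma=1}^6b_\sigma\Big(\gamma+\varepsilon\sum_qM^\sigma_{pq}(u_{B+q}-\gamma)\Big).$$

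When $\varepsilon\le\gamma$, all coefficients are nonnegative. Since $7\gamma d=1/4$, we have $\sum_pP_p(\mathbf 1)\le1/2$ for $\varepsilon$ small. For $p\le d-2$, the indices in $P_p$ lie in $[d+2,B+p+1]$. Those in $E$ lie in $[d+2,2B]$, and $2B=d-1+h$. So (2.3) applies and defines $Q_\theta$.

The degree of $K_pP_p$ is at most $C(d+B)+k+2$, and that of $D$ is at most $CB+k+x$. Hence $Q_\theta\in\mathcal Q(h,3Ch+x)$.

**Simulation of runs.** By the Chinese remainder theorem, $\mathcal R_J$ is a product of rings in each of which every $Z_t$ equals 0 or 1. In such a factor, $Z_t=1$ implies $\zeta_t=1$, and $Z_t=0$ implies $t\in J$.

**Lemma A.2.** *Fix $\theta$ and one of these factors. If $Y[t]\ne0$, there is a run with $L\ge0$ moves and final vector $X$ such that*
$$\Xi[t]=\varepsilon^{L+1}X\qquad\text{and}\qquad t+B,\ t+2B,\ \dots,\ t+(L+1)B\in J.$$

*Proof.* We use downward induction on $t$, since $Y[t]=0$ for large $t$.

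If $Y[t]\ne0$, then $H[t]=1$. Thus $\zeta_{t+1}=\dots=\zeta_{t+d}=1$ and $Z_{t+d+1}=Z_{t+B}=0$, and exactly one index $\sigma$ has $b_\sigma[t]=1$. In particular $t+B\in J$. Lemma 2.1 gives $U_{t+p}=(K_pP_p)[t]$ for $p\le d$.

Every monomial of $E$ is divisible by $z_{B+1}\cdots z_{B+d}$. Since $U_{t+d-1}\ne U_{t+d}$, it follows that $Z_{t+B+1}=\dots=Z_{t+B+d}=1$. Hence $K_p[t]=1$ for all $p$, and we obtain
$$\begin{aligned}
&\Xi[t]=\varepsilon X^0,&&Y[t]=\varepsilon&&\text{if }\sigma=0,\\
&\Xi[t]=\varepsilon M^\sigma\,\Xi[t+B],&&Y[t]=\varepsilon\,Y[t+B]\,g_\sigma(\Xi[t+B])&&\text{if }\sigma\ge1.
\end{aligned}\tag{A.2}$$

In the first case, take the empty run. In the second, $Y[t+B]\ne0$, so the induction hypothesis provides a run for $t+B$. Since $g_\sigma$ is homogeneous and $g_\sigma(\Xi[t+B])\ne0$, move $\sigma$ is allowed at the end of that run. Appending it proves the claim. $\square$

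**Proof of (i).** Suppose $D[t]\ne0$ in some factor. Then $Y[t]\ne0$ and $g_*(\Xi[t])\ne0$, so the run of Lemma A.2 is accepting. By Lemma A.1, $|J|\ge L+1\ge A_k(x)$.

If $|J|<A_k(x)$, we therefore have $D[t]=0$ in $\mathcal R_J$ for all $t\ge0$ and all $\theta$. The solution of (2.1) for $Q_\theta$ then solves (2.1) for $Q_0$. Hence neither the $U_t$ nor $G$ depends on $\theta$.

**Proof of (ii).** Let $\sigma_1,\dots,\sigma_L$ be a shortest accepting run, and put $\sigma_0=0$. Define
$$J_0=\big\{iB+p:\ 0\le i\le L,\ d<p\le B,\ p\ne d+2+\sigma_{L-i}\big\},$$
and take $J=J_0$. Its largest element is $(L+1)B$. By Lemma A.2 and the minimality of $L$, we have $D[t]=0$ for all $t\ge1$. So the $U_t$ with $t\ge1$ do not depend on $\theta$, and
$$G_\theta=Q_0[0]+\theta\kappa D[0],$$
where neither bracket depends on $\theta$.

Now evaluate at $\zeta_t=0$ for $t\in J_0$. The left side becomes the probability in (ii). For $t=iB$ with $0\le i\le L$, we have $H[t]=1$ and $Z_{t+B+1}=\dots=Z_{t+B+d}=1$. So (A.2) holds with $\sigma=\sigma_{L-i}$. Following the run from $i=L$ down to $i=0$ gives $Y[0]\ne0$ and $g_*(\Xi[0])\ne0$. Hence $D[0]$ is a nonzero real number. $\square$

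### A.4. Proof of the upper bound in Theorem 3.2

**A chain of ideals.** Fix $Q,\tilde Q\in\mathcal Q(h,r)$, put $\Delta=Q-\tilde Q$, and let
$$\mathcal P=\mathbb R[u_1,\dots,u_h,s_1,\dots,s_h]\big/\big(s_j^{C+1}-s_j^C:1\le j\le h\big).$$
Consider the substitution
$$u_1\mapsto\zeta Q,\qquad s_1\mapsto\zeta,\qquad u_j\mapsto u_{j-1},\quad s_j\mapsto s_{j-1}\quad(j\ge2).$$
It defines a ring homomorphism from $\mathcal P$ to $\mathcal P[\zeta]/(\zeta^{C+1}-\zeta^C)$. Write the image of $f$ as $\sum_{i=0}^C\zeta^iT_if$. Then
$$f[t]=\sum_{i=0}^C\zeta_{t+1}^i\,(T_if)[t+1],\qquad T_i(fg)=\sum_{\min(a+b,C)=i}T_af\;T_bg,\tag{A.3}$$
where $a$ and $b$ range over $\{0,\dots,C\}$.

Let $I_n$ be the ideal generated by all $T_{i_m}\cdots T_{i_1}\Delta$ with $0\le m\le n$, and put $I_{-1}=0$. For $J=\{1,\dots,n\}$, the first identity in (A.3) shows that the coordinates of $\Delta[0]$ are the numbers $(T_{i_n}\cdots T_{i_1}\Delta)(\mathbf 1)$. By (A.1) and induction, the $n$-year records have the same distribution if and only if every element of $I_n$ vanishes at $\mathbf 1$.

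Since $\mathcal P$ is Noetherian, there is a first index $\ell\ge0$ with $I_\ell=I_{\ell-1}$. The second identity in (A.3) gives $T_iI_n\subset I_{n+1}$. It follows that $I_n=I_\ell$ for all $n\ge\ell$. It is therefore enough to bound $\ell$.

**Leading monomials.** The monomials $u^\alpha s^\beta$, with $\alpha\in\mathbb N^h$ and $\beta\in\{0,\dots,C\}^h$, form a basis of $\mathcal P$. Order them first by $|\alpha|=\sum_i\alpha_i$, and then lexicographically in $(\alpha,\beta)$.

For $0\le m<\ell$, let $\mu_m$ be the least leading monomial of an element of $I_m\setminus I_{m-1}$. Each $T_i$ multiplies the degree in $u$ by at most $r$, so $\mu_m$ has degree at most $r^{m+1}$ in $u$.

Say that a monomial is a *multiple* of $\mu$ if it equals $u^\alpha\mu$ for some $\alpha$. Then $\mu_m$ is not a multiple of any $\mu_l$ with $l<m$. Otherwise its leading term could be cancelled by an element of $I_{m-1}$, contradicting minimality.

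**Counting.** A *box of dimension $j$* is a set of monomials obtained by fixing $\beta$ and $h-j$ coordinates of $\alpha$. We build lists $\mathcal B_0,\dots,\mathcal B_\ell$ of boxes such that $\mathcal B_m$ covers every monomial that is a multiple of none of $\mu_0,\dots,\mu_{m-1}$.

The list $\mathcal B_0$ consists of the $(C+1)^h$ boxes of dimension $h$. At step $m$, remove from $\mathcal B_m$ one box containing $\mu_m$. Replace it by all boxes obtained by fixing one of its free coordinates at a value smaller than the corresponding exponent of $\mu_m$. The resulting list $\mathcal B_{m+1}$ has the covering property. The step adds at most $r^{m+1}$ boxes, each of dimension one less than the box removed.

Put $y_m=2\big(r+(C+1)^h+1\big)r^m$. Then
$$|\mathcal B_m|\le(C+1)^h+2r^m<y_m/2,\qquad y_{m+1}\le y_m^2/2\le A_2(y_m).$$

For $m\le\ell$, let $\tau_j(m)=m'+1$, where $m'\ge m$ is the first step that removes a box of dimension at least $j$. If there is no such step, let $\tau_j(m)=\ell$. We claim that
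$$y_{\tau_j(m)}\le A_{j+2}(y_m).\tag{A.4}$$

For $j=0$ this holds because $\tau_0(m)\le m+1$. Assume it for $j$, and put $y=y_m$. No box of dimension $j$ is created until a box of larger dimension is removed. Before that, fewer than $y/2$ boxes of dimension $j$ can be removed. Hence $\tau_{j+1}(m)\le\tau_j^{(y/2)}(m)$. Since $y$ is even, $y\le2^{y/2}\le A_{j+2}^{(y/2)}(1)$, and so
$$y_{\tau_{j+1}(m)}\le A_{j+2}^{(y/2)}(y)\le A_{j+2}^{(y)}(1)=A_{j+3}(y).$$
This proves (A.4).

No box has dimension $h+1$, so $\tau_{h+1}(0)=\ell$. Therefore $\ell\le y_\ell\le A_{h+3}(y_0)$. $\square$

### A.5. Proof of Proposition 4.1

**The scale.** Choose $a$ such that $a$ and $a+1$ lie in the same bounded class, and put $b=C-1-a\ge1$. Let
$$\varphi(\zeta)=\zeta^a(1-\zeta),\qquad \omega(\zeta)=\zeta^{C-1}(1-\zeta).$$
Modulo $\zeta^{C+1}-\zeta^C$ we have
$$\varphi\,\zeta^b=\omega,\qquad\omega\,\zeta=0.\tag{A.5}$$

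Let $\lambda$ be the linear map sending $\zeta^i$ to the unit mass at the class $\rho(i)$. Then $\lambda(\varphi)=0$, whereas
$$\lambda(1),\quad\lambda(\zeta^C),\quad\lambda(1-\zeta^C),\quad\lambda(\omega)\quad\text{are all nonzero.}\tag{A.6}$$

Take $J=\{1,\dots,n\}$. The algebra $\mathcal R_J$ is a tensor product over the years. For $0\le t\le n$, let $\Lambda_t$ be the tensor product of the maps $\lambda$ over years $t+1,\dots,n$; thus $\Lambda_n$ is the identity of $\mathbb R$. Any element $f[t]$ involves only these years. The distribution of the $n$-year record is $\Lambda_0G$.

**The offspring distribution.** Put $d=2m+2$, $B=d+6=2m+8$ and $h=2B+d=6m+18$. Positions 1 and 2 of a block represent the two counters. Each state $q$ receives its own pair of positions $q^+,q^-$ in $\{3,\dots,d\}$. For $i=1,2$, put $\alpha_i=d+2i$ and $\beta_i=d+2i+1$.

Define
$$\Gamma'=z_1\cdots z_d(1-z_{d+1})(1-z_B),\qquad\Gamma=\Gamma'\,z_{B+1}\cdots z_{B+d}.$$
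A configuration with state $q$ and counters $c=(c_1,c_2)$ is represented by
$$W(q,c)=\Gamma\,(u_{q^+}-u_{q^-})\,u_1^{c_1}u_2^{c_2}.$$
The three operations on counter $i$ are represented by
$$\mathrm{keep}_i=z_{\alpha_i}\,\omega(s_{\beta_i}),\qquad\mathrm{zero}_i=1-z_{\alpha_i},\qquad\mathrm{dec}_i=z_{\alpha_i}\,\varphi(s_{\beta_i}).$$

Let $e_1,e_2$ be the unit vectors of $\mathbb N^2$, and set
$$E_q=\begin{cases}
\mathrm{keep}_1\,\mathrm{keep}_2\;S^BW(q',e_i)&\text{if $q$ increments $c_i$},\\[2pt]
\mathrm{keep}_{3-i}\big(\mathrm{zero}_i\,S^BW(q',0)+\mathrm{dec}_i\,S^BW(q'',0)\big)&\text{if $q$ tests $c_i$},\\[2pt]
1&\text{if $q$ is the halting state}.
\end{cases}$$
Finally, put
$$P_i=\varepsilon z_{\alpha_i}\big(u_{B+i}\,z_{2B+i}+s_{\beta_i}^{\,b}\big)\quad(i=1,2),\qquad P_{q^\pm}=\varepsilon E_q^\pm,\qquad D=W\big(q_0,(x,0)\big).$$

The indices in each $P_p$ lie in $[d+2,2B+d]$. For a small rational $\varepsilon>0$ and $\delta=1/2$, formula (2.3) defines a family $Q_\theta$. Its endpoints have rational coefficients that are computable from $x$. Its degree is at most $r_0+x$, where $r_0$ depends only on the machine and the scale.

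**The parameter acts only through the founder.** By construction, every monomial of $Q_0$ or of $D$ that contains $u_j$ is divisible by $z_{j+B}$. Since the $Z_t$ are idempotent, $Q_0[t]$ and $D[t]$ depend on the $U_{t+j}$ only through the products $Z_{t+j+B}U_{t+j}$.

Moreover $Z_{t+B}D[t]=0$, because $1-z_B$ divides $D$. Hence
$$Z_{t+B}U_t=Z_{t+B}\,\zeta_t\,Q_0[t]\qquad(t\ge1).$$
By downward induction, these products do not depend on $\theta$. It follows that
$$G_\theta=G_0+\theta\kappa D[0],$$
with $D[0]$ independent of $\theta$. It remains to show that $\Lambda_0D[0]\ne0$ if and only if $n\ge B(T(x)+1)$.

**One block executes one instruction.** By Lemma 2.1 and (2.2), $\Gamma[t]U_{t+p}=\Gamma[t]P_p[t]$ for $p\le d$. Therefore
$$W(q,c)[t]=\varepsilon\,\big(\Gamma E_qP_1^{c_1}P_2^{c_2}\big)[t].\tag{A.7}$$

Put $v_i=u_{B+i}z_{2B+i}$. Modulo the relations $s_j^{C+1}=s_j^C$, the binomial formula and (A.5) give
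$$\begin{aligned}
\mathrm{keep}_i\,P_i^{c_i}&=\varepsilon^{c_i}\,\mathrm{keep}_i\,v_i^{c_i},\\
\mathrm{zero}_i\,P_i^{c_i}&=\mathbf 1_{\{c_i=0\}}\,\mathrm{zero}_i,\\
\mathrm{dec}_i\,P_i^{c_i}&=\varepsilon^{c_i}\big(\mathrm{dec}_i\,v_i^{c_i}+c_i\,\mathrm{keep}_i\,v_i^{c_i-1}\big).
\end{aligned}$$
Here and below, a term with coefficient $c_i=0$ is absent.

Insert these identities in (A.7). The factors $z_{2B+i}$ and $z_{B+1}\cdots z_{B+d}$ are absorbed by $S^B\Gamma$. If $q$ increments $c_i$, we get
$$W(q,c)[t]=\varepsilon^{1+c_1+c_2}\,(\Gamma'\,\mathrm{keep}_1\mathrm{keep}_2)[t]\;W(q',c+e_i)[t+B].$$
If $q$ tests $c_i$, we get
$$\begin{aligned}
W(q,c)[t]=\varepsilon^{1+c_1+c_2}\,(\Gamma'\,\mathrm{keep}_{3-i})[t]\,\Big(&\mathbf 1_{\{c_i=0\}}\,\mathrm{zero}_i[t]\;W(q',c)[t+B]\\
&+c_i\,\mathrm{keep}_i[t]\;W(q'',c-e_i)[t+B]\\
&+\mathrm{dec}_i[t]\;W(q'',c)[t+B]\Big).
\end{aligned}$$

Suppose $t+B\le n$. In each term, the factor $W(\cdot,\cdot)[t+B]$ involves only years after $t+B$. The rest is a product of one-year factors over the years $t+1,\dots,t+B$.

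In the last term for a test, the factor of year $t+\beta_i$ is $\varphi$. So $\Lambda_t$ annihilates that term. Exactly one term then remains, for an increment as for a test, and all its one-year factors are among those listed in (A.6). If $(\hat q,\hat c)$ is the configuration that follows $(q,c)$ in the machine, we conclude that
$$\Lambda_tW(q,c)[t]=\nu\otimes\Lambda_{t+B}W(\hat q,\hat c)[t+B]\qquad\text{for some }\nu\ne0.\tag{A.8}$$

There are two terminal cases. If $t+B>n$, then $Z_{t+B}=1$, so $W(q,c)[t]=0$ for every configuration. If $t+B\le n$, the state $q$ is halting and $c=0$, then (A.7) gives $W(q,0)[t]=\varepsilon\Gamma[t]$. The image of this element under $\Lambda_t$ is nonzero by (A.6).

Start from $D[0]=W(q_0,(x,0))[0]$ and iterate (A.8). We find that $\Lambda_0D[0]\ne0$ exactly when the machine halts and $B(T(x)+1)\le n$. $\square$
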